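# Collapse of Cox's Partial Likelihood at the Separation Threshold and its Effect on Model Selection

Claude

*Autonomous unpublished manuscript*

**Abstract:** For a Cox model of fixed dimension, the negative log-partial likelihood grows like $\rho_1 n\log n$, where $\rho_1$ is the probability of observing a failure. Once the covariates can rank all failures perfectly, its infimum is zero. We study the passage between these two values when independent normal noise covariates are added one at a time. It ends in a jump. With a fixed number of informative sub-Gaussian covariates that do not rank the failures perfectly in the population, the last nonzero value is at least $\{1/3-o_p(1)\}\rho_1 n\log n$, whatever the censoring. When there are no informative covariates and the censoring pattern is regular, we find the leading term simultaneously at every dimension. At the last step each failure contributes $\log n$, $\frac12\log n$ or $\frac13\log n$, according to the position of a censoring curve relative to its convex minorant. Hence the constant $1/3$ is sharp. For uncensored data we find the leading term with informative covariates as well. As an application, GCV and BIC can select a model of nearly maximal size from pure noise even when all separated fits are discarded.

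*Key words and phrases:* Convex minorant, generalized cross-validation, isotonic regression, monotone likelihood, partial likelihood, statistical dimension.

## 1. Introduction

Selection criteria for the Cox model (Cox (1972, 1975)) depend on the value of the maximized partial likelihood. Li, Ren, Yang and Yu (2018) showed that, in fixed dimension, $-n^{-1}\ell_c(\beta)=\rho_1\log n+O_p(1)$. The leading term is the same for all models, and it is the reason why generalized cross-validation (GCV) is selection consistent in their setting. This term cannot survive in every dimension. With enough covariates, some linear predictor places each failure above the rest of its risk set, and $\sup\ell_c=0$. This is the complete form of monotone likelihood (Heinze and Schemper (2001)). We ask how the coefficient of $\log n$ gets from $\rho_1$ to $0$.

Earlier work locates the dimension $d^*$ at which separation occurs, or describes the fit well below it. For uncensored noise, the distribution of $d^*$ follows from Cover's (1967) count of linearly inducible orderings. Zhang, Zhou and Ye (2022) studied the boundary for existence of the estimator when $d/n$ converges, and the behavior of the estimator below it, following Candès and Sur (2020) for logistic regression. Coolen, Barrett, Paga and Perez-Vicente (2017) and Massa, Mozeika and Coolen (2023) analyzed the maximized likelihood at fixed $d/n$ by the replica method. In the cases we solve, the whole loss of the logarithmic term takes place within $o(n)$ covariates of $d^*$, so a fixed ratio $d/n$ does not reveal it. Under censoring, the general bounds of Amelunxen, Lotz, McCoy and Tropp (2014) locate $d^*$ only to within $O(\sqrt n)$. We know of no earlier result on the partial likelihood inside that window.

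We follow a nested sequence of models with normal noise covariates up to the last step before $d^*$. Theorem 1 shows, under a moment and a nondegeneracy condition on finitely many informative covariates, that this last step removes at least one third of the logarithmic term. Theorem 2 treats pure noise under a regular censoring pattern and gives the coefficient at every distance from $d^*$. The last step then removes the whole term under end-of-study censoring, one half of it under proportional censoring, and one third of it when the ratio of failure hazard to censoring hazard increases smoothly. Theorem 3 treats uncensored data with informative covariates. When informative covariates and censoring are both present, we prove only the lower bound of Theorem 1.

The proofs borrow three ideas. The first is Fenchel duality for the partial likelihood, used for computation by Wilson, Li, Sun, Kuan and Wang (2021). The second is the conic Crofton formula, which we apply to nested cones to compare separation times to within one covariate. The third is the distinction between cube-root and square-root behavior in isotonic estimation (Kiefer and Wolfowitz (1976); Carolan and Dykstra (1999)), which is the source of the constants $1/3$ and $1/2$.

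Section 2 states the main results, and Section 3 applies them to GCV and BIC. All proofs are in the Appendices.

## 2. The Partial Likelihood near Separation

Let $V$ be the observed time, $\delta$ the failure indicator, and $X_1,X_2,\ldots$ the covariates. We observe $n$ independent copies from a distribution that does not depend on $n$. Model $d$ uses the first $d$ covariates, whose values for subject $i$ form the vector $\mathbf x_i$. Its log-partial likelihood is

$$\ell_c(\beta)=\sum_{i=1}^n\delta_i\Big[\mathbf x_i^T\beta-\log\sum_{j=1}^n I\{V_j\ge V_i\}\exp(\mathbf x_j^T\beta)\Big].$$

Define

$$M_d=-\sup_{\beta\in\mathbb R^d}\ell_c(\beta),\qquad d^*=\min\{d:M_d=0\}.\tag{2.1}$$

The sequence $M_d$ is nonincreasing. Fix $s\ge0$, and let $Z=(X_1,\ldots,X_s)^T$ contain the informative covariates. We use the following conditions.

**(C1)** $V$ has a continuous distribution function $F_V$, and $\rho_1=P(\delta=1)>0$.

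**(C2)** $X_{s+1},X_{s+2},\ldots$ are independent $N(0,1)$ variables, independent of $(V,\delta,Z)$.

**(C3)** $Z$ is sub-Gaussian. For every $a\ne0$, $P(\delta=1,\,V<V',\,a^TZ>a^TZ')>0$, where $(V',Z')$ is an independent copy of $(V,Z)$.

Censoring at a fixed end of study is covered by (C1), since spreading out the final censoring times does not change $\ell_c$. Because $M_d$ depends only on the span of the covariates, (C2) covers jointly normal covariates with any nonsingular covariance, provided the outcome depends only on the first $s$. Condition (C3) is void when $s=0$. Its second part holds in a Cox model with nonsingular $\mathrm{cov}(Z)$ and censoring independent of the failure time and $Z$, but we do not assume that the Cox model is correct.

**Theorem 1.** *Under (C1)–(C3), for every $\epsilon>0$,*

$$P\{M_d\ge(\rho_1/3-\epsilon)\,n\log n\ \text{ for all } d<d^*\}\to1 .$$

Thus an interval of values of length almost $\rho_1n\log n/3$ is skipped by the entire sequence of models.

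To find the actual size of the jump, put

$$\pi(u)=P\{\delta=1\mid F_V(V)=u\},\qquad G(u)=\int_0^u\pi(v)\,dv,$$

and let $\underline G$ be the greatest convex minorant of $G$ on $[0,1]$. Let $A_1=\{u:G(u)>\underline G(u)\}$. The next condition is a regularity requirement on the rest of the follow-up period.

**(C4)** Up to a null set, $\{u\notin A_1:\pi(u)>0\}=A_2\cup A_3$, where $A_2$ and $A_3$ are open sets disjoint from $A_1$. On each component of $A_2$, $\pi$ is a positive constant. On $A_3$, $\pi$ has a continuous positive derivative.

Let $\nu_k=\int_{A_k}\pi$, so that $\nu_1+\nu_2+\nu_3=\rho_1$, and define

$$\Lambda(b)=\nu_1+\frac{1+b}{2}\,\nu_2+\max\Big(b,\frac13\Big)\nu_3,\qquad 0\le b\le1.\tag{2.2}$$

**Theorem 2.** *If $s=0$ and (C1), (C2) and (C4) hold, then*

$$\max_{0\le d<d^*}\left|\frac{M_d}{n\log n}-\Lambda\Big(\frac{\log(d^*-d)}{\log n}\Big)\right|\xrightarrow{P}0 .$$

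*In particular,*

$$\frac{M_{d^*-1}}{n\log n}\xrightarrow{P}\nu_1+\frac{\nu_2}{2}+\frac{\nu_3}{3}.$$

Since $\Lambda(1)=\rho_1$, the fixed-dimensional leading term is the endpoint $b=1$ of (2.2).

**Example 1.** Let failure and censoring be independent, with hazards $h_T$ and $h_C$. Then $\pi\{F_V(t)\}=h_T(t)/\{h_T(t)+h_C(t)\}$. Three cases are shown in Table 2.1, where $d=d^*-\lceil n^b\rceil$ and $0\le b<1$.

*Table 2.1: Limit of $M_d/(\rho_1n\log n)$ for pure noise.*

| Shape of $\pi$ | Instance | Limit | Last step |
|---|---|---|---|
| Nonincreasing, not constant | End-of-study censoring; exponential failure with uniform censoring | $1$ | $1$ |
| Constant | No censoring; exponential failure and censoring | $(1+b)/2$ | $1/2$ |
| Continuous positive derivative | Weibull failure of shape above one with exponential censoring | $\max(b,1/3)$ | $1/3$ |

In the first row the leading term stays intact until a single covariate removes all of it. The third row shows that the constant in Theorem 1 cannot be improved.

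Without censoring, informative covariates do not change the answer.

**Theorem 3.** *If (C1)–(C3) hold and $\rho_1=1$, then $n-d^*=O_p(\log n)$ and*

$$\max_{0\le d<d^*}\Big|n^{-1}M_d-\tfrac12\log\{n(n-d)\}\Big|=o_p(\log n).$$

**Remark.** The proofs show that, up to $O(n)$, $M_d$ is the sum over failures of $\log(1+W_i)$, where $W_i$ is the cumulative martingale residual just before failure $i$. At the last step, the size of $W_i$ is governed by the cumulative residual of an isotonic regression fitted to normal noise. That residual has order $n$ on $A_1$, roughly $n^{1/2}$ on $A_2$, and roughly $n^{1/3}$ on $A_3$.

## 3. Model Selection among Non-separated Fits

Consider the criteria of Li et al. (2018), applied to the unpenalized nested fits:

$$\mathrm{GCV}_d=\frac{M_d}{n(1-d/n)^2},\qquad \mathrm{BIC}_d=2M_d+d\log n .$$

Separated fits would be discarded in practice, so let $\hat d_{\rm GCV}$ and $\hat d_{\rm BIC}$ be the minimizers over $0\le d<d^*$. Under the conditions of Theorem 2 the true dimension is $0$, while $d^*\ge\rho_1n-o_p(n)$ by (A.6) below.

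**Corollary 1.** *Under the conditions of Theorem 2, the following statements hold.*

*(a) If $\nu_1=\rho_1$, then $\hat d_{\rm GCV}$ and $\hat d_{\rm BIC}$ are $o_p(n)$.*

*(b) If $\nu_1=0$ and $\rho_1\le1/10$, then $\hat d_{\rm GCV}=d^*-o_p(n)$.*

*(c) If $\nu_3=\rho_1>3/5$, then $\hat d_{\rm BIC}=d^*-o_p(n)$.*

Whether discarding separated fits protects these criteria therefore depends on when censoring occurs, as well as on its rate. The numerical constants in (b) and (c) are sufficient conditions and have not been optimized.

## Appendices

Order the subjects so that $V_1<\cdots<V_n$, and let $D=\sum_i\delta_i$. By *the data* we mean $(V_i,\delta_i,z_i)_{i\le n}$, where $z_i^T$ is row $i$ of the $n\times s$ matrix $\mathbf Z$ of informative covariates. Given the data, the noise columns are independent $N(0,I_n)$ vectors.

Let $L_d\subset\mathbb R^n$ be the span of the first $d$ covariate columns. Let $g\sim N(0,I_n)$ be independent of everything else, and write $\Pi_K$ for projection onto $K$. The positive constants $c,C$ do not depend on $n$, which is taken to be large. We write $x\lesssim y$ for $x\le Cy(\log n)^C$.

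### Appendix A: Duality and Cones

**A.1. The dual problem.** For $r\in\mathbb R^n$, put $W_i(r)=\sum_{j<i}r_j$ for $1\le i\le n+1$, and define

$$\mathcal C=\{\eta:\eta_i\ge\eta_j\text{ whenever }\delta_i=1,\ j>i\},$$

$$\mathcal K=\{r:W_i(r)\ge0\text{ for all }i,\ W_{n+1}(r)=0,\ r_j\le0\text{ whenever }\delta_j=0\}.$$

The cone $\mathcal C$ consists of the vectors $\theta-\xi$, where $\theta$ is nonincreasing and $\xi\ge0$ vanishes at failures; take $\theta_i=\max_{j\ge i}\eta_j$. Summation by parts gives

$$r^T\theta=\sum_{i=2}^n(\theta_{i-1}-\theta_i)W_i(r)+\theta_nW_{n+1}(r).\tag{A.1}$$

Hence $\mathcal K$ is the dual cone $\mathcal C^*=\{r:r^T\eta\ge0\text{ for all }\eta\in\mathcal C\}$. It contains no line. Put

$$\mathcal K_d=\mathcal K\cap L_d^\perp,\qquad J(r)=\sum_i\delta_i\log\{1+W_i(r)\}.$$

**Lemma 1.** *(a) If $r\in\mathcal K_d$ and $\|r\|_\infty\le1$, then $M_d\ge J(r)-2n$.*

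*(b) There is $r\in\mathcal K_d$ with $\|r\|_1\le2n$ and $M_d\le J(r)+2n$.*

*(c) $M_d=0$ if and only if $\mathcal K_d=\{0\}$.*

*Proof.* Let $p_i=e^{\eta_i}/\sum_{j\ge i}e^{\eta_j}$ and $\mathcal L(\eta)=-\sum_i\delta_i\log p_i$. Then $M_d=\inf_{L_d}\mathcal L$. Since $\mathcal L$ is finite and convex, Fenchel duality gives

$$M_d=\max_{r\in L_d^\perp}H(r),\qquad H(r)=\inf_\eta\{\mathcal L(\eta)+r^T\eta\}.$$

Adding constants to $\eta$ shows that $H(r)=-\infty$ unless $W_{n+1}=0$. In that case, (A.1) with $\theta_i=\log\sum_{j\ge i}e^{\eta_j}$ yields

$$\mathcal L(\eta)+r^T\eta=-\sum_{i<n}\{e_i\log p_i+W_{i+1}\log(1-p_i)\},\qquad e_i=\delta_i-r_i .$$

The vector $(p_1,\ldots,p_{n-1})$ ranges over all of $(0,1)^{n-1}$. So $H(r)$ is finite exactly when $r\in\mathcal K$ and all $e_i\ge0$. Write $\chi(x)=x\log x$ and note that $e_i+W_{i+1}=\delta_i+W_i$. Then

$$\begin{aligned}H(r)&=\sum_{i=1}^n\{\chi(e_i+W_{i+1})-\chi(e_i)-\chi(W_{i+1})\}\\&=\sum_{i=1}^n\delta_i\{\chi(1+W_i)-\chi(W_i)\}-\sum_{i=1}^n\chi(e_i).\end{aligned}\tag{A.2}$$

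Now $0\le\chi(1+w)-\chi(w)-\log(1+w)\le1$. Also $\chi\ge-1$ everywhere and $\chi\le2$ on $[0,2]$. Finally, $\sum_ie_i=D$ implies $\|r\|_1\le2D$. These facts prove (a) and (b).

For (c), first note that $H(0)=0$. If $0\ne r\in\mathcal K_d$, scale it so that $\|r\|_\infty\le1/2$. Every term in the first line of (A.2) is nonnegative, and the term at the first nonzero coordinate of $r$ is positive. ∎

**A.2. Facts about random subspaces.** The statistical dimension of a closed convex cone $K\subset\mathbb R^n$ is

$$\mathrm{sd}(K)=E\|\Pi_Kg\|^2=n-E\,\mathrm{dist}^2(g,K)=n-\mathrm{sd}(K^*).$$

Let $\tau(K)$ be the least $j$ such that no nonzero vector of $K$ is orthogonal to the first $j$ noise columns. By Lemma 1(c), $d^*=s+\tau(\mathcal K_s)$ whenever $\mathcal K_s\ne\{0\}$.

The conic intrinsic volumes $v_0,\ldots,v_n$ of $K$ form a probability distribution with mean $\mathrm{sd}(K)$. If $K$ is not a subspace, the Crofton formula states that $P\{\tau(K)>j\}=2(v_{j+1}+v_{j+3}+\cdots)$; see Amelunxen et al. (2014, Section 5). Taking $j=0$ shows that the odd-indexed volumes sum to $1/2$. Summing over $j$ therefore gives

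$$E\tau(K)=\mathrm{sd}(K)+\tfrac12.\tag{A.3}$$

By Theorem 7.1 of the same paper, for $t\ge0$, both $P\{\tau(K)\le j\}$ with $j\le\mathrm{sd}(K)-t$ and $P\{\tau(K)>j\}$ with $j\ge\mathrm{sd}(K)+t$ are at most

$$4\exp\Big[-\frac{t^2}{8\{\mathrm{sd}(K)+t\}}\Big].\tag{A.4}$$

The cone $\mathcal C$ contains an orthant of dimension $n-D$. It is contained in the set of vectors that are nonincreasing along the failures. The monotone cone in $\mathbb R^D$ has statistical dimension $\sum_{j\le D}1/j$ (Amelunxen et al. (2014, Section 3)). Therefore

$$(n-D)/2\le\mathrm{sd}(\mathcal C)\le n-D+1+\log n.\tag{A.5}$$

When $s=0$, (A.4) and (A.5) give

$$d^*=\mathrm{sd}(\mathcal K)+o_p(n),\qquad \rho_1-o_p(1)\le d^*/n\le(1+\rho_1)/2+o_p(1).\tag{A.6}$$

We also use the theorem of Kashin (1977) and Garnaev and Gluskin (1984). For each $c>0$ there is $C$ such that, with probability tending to one,

$$\|r\|\le C\|r\|_1/\sqrt n\quad\text{for every } r \text{ orthogonal to the first }\lceil cn\rceil\text{ noise columns}.\tag{A.7}$$

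**A.3. An auxiliary isotonic regression.** Pair the subjects in their original sampling order, and keep the pairs whose earlier member is a failure. This gives disjoint pairs $i_l<j_l$ with $\delta_{i_l}=1$. By (C3) and the uniform law of large numbers on the unit sphere, with probability tending to one,

$$\sum_l\{a^T(z_{i_l}-z_{j_l})\}_+\ge cn\|a\|\quad\text{for all }a.\tag{A.8}$$

Let $\mathcal E$ be the event that (A.8) holds and

$$|D-\rho_1n|\le n^{2/3},\qquad\max_i\|z_i\|\le C\sqrt{\log n},\qquad\|\mathbf Z\|_{\rm op}\le C\sqrt n .$$

Then $P(\mathcal E)\to1$. Statements conditional on the data are uniform over $\mathcal E$.

If $v=\eta+\mathbf Za$ with $\eta\in\mathcal C$, then $a^T(z_{i_l}-z_{j_l})\le v_{i_l}-v_{j_l}$. So (A.8) implies

$$\|a\|\le C\|v\|/\sqrt n.\tag{A.9}$$

Let $\hat r=\Pi_{\mathcal K_s}(-g)$ and $\hat W_i=W_i(\hat r)$. The dual cone of $\mathcal K_s$ is $\mathcal C+L_s$. Moreau's decomposition gives

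$$g+\hat r=\Pi_{\mathcal C+L_s}g=\hat\eta+\mathbf Z\hat a,\qquad\hat\eta\in\mathcal C,\qquad\hat r^T\hat\eta=0 .$$

It follows that $\hat\eta=\Pi_{\mathcal C}y$ for $y=g-\mathbf Z\hat a$. Define

$$\phi_i(t,a)=\begin{cases}t-g_i+z_i^Ta,&\delta_i=1,\\ \min(t-g_i+z_i^Ta,\,0),&\delta_i=0.\end{cases}$$

This function is nondecreasing and 1-Lipschitz in $t$. Write the elements of $\mathcal C$ as $\theta-\xi$ and minimize over $\xi$ first. We find that $\hat r_i=\phi_i(\hat\theta_i,\hat a)$, where $\hat\theta$ minimizes $\sum_i\phi_i(\theta_i,\hat a)^2$ over nonincreasing vectors. We may take $\|\hat\theta\|_\infty\le\|y\|_\infty$.

By (A.9), with conditional probability $1-O(n^{-4})$,

$$\|\hat a\|\le C,\qquad\|\hat\theta\|_\infty\le\log n,\qquad\|\hat r\|_\infty\le2\log n.\tag{A.10}$$

Since $\hat r_i=0$ whenever $\hat\eta_i\ne\hat\theta_i$, we have $\hat r^T\hat\theta=0$. Hence, by (A.1),

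$$\hat W_i=0\quad\text{whenever }\hat\theta_{i-1}>\hat\theta_i.\tag{A.11}$$

The next lemma converts a statement about $g$ into one about the random sequence of models.

**Lemma 2.** *Fix data in $\mathcal E$, and let $h>0$ and $\mu\ge0$. Suppose that, with probability at least $1-n^{-3}$ over $g$, there is a nonzero $r\in\mathcal K_s$ with*

$$J(r/\|r\|_\infty)\ge h,\qquad\|g+r\|^2-\|g+\hat r\|^2\le\mu .$$

*Then, for each integer $m\ge1$, with probability at least $1-\{\mu+o(1)\}/m$ we have $M_d\ge h-2n$ for all $d\le d^*-m$.*

*Proof.* The set $\{r\in\mathcal K_s:\|r\|_\infty\le1,\ J(r)\ge h\}$ is nonempty, compact and convex, and it does not contain $0$. It generates a closed convex cone $\mathcal K'\subset\mathcal K_s$. Neither cone is a subspace. By (A.3),

$$E\{\tau(\mathcal K_s)-\tau(\mathcal K')\}=E\{\mathrm{dist}^2(-g,\mathcal K')-\mathrm{dist}^2(-g,\mathcal K_s)\}\le\mu+(n^{-3}E\|g\|^4)^{1/2}=\mu+o(1).$$

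The difference of the two times is nonnegative. By Markov's inequality, it is less than $m$ with the stated probability. In that case $\mathcal K'\cap L_d^\perp\ne\{0\}$ for every $d\le d^*-m$, and Lemma 1(a) applies. ∎

### Appendix B: Proof of Theorem 1

**Lemma 3.** *Fix $0<\epsilon<1/3$ and data in $\mathcal E$. With probability $1-O(n^{-4})$, all but $O(n/\log n)$ failures satisfy $\hat W_i>w$, where $w=n^{1/3-\epsilon}$.*

*Proof.* Let $N=\lceil n^{2/3-\epsilon}\rceil$ and $Q=\lceil\log n\rceil$. Divide the failures, in time order, into consecutive groups of size $NQ$, and discard the remainder. Divide each group into $N$ *combs*, each consisting of every $N$th failure of the group. Let $\mathcal T$ be an $n^{-2}$-net of $\{(t,a):|t|\le\log n,\ \|a\|\le C\}$ with at most $n^{2s+3}$ points.

Fix an integer $\kappa>(4s+18)/\epsilon$. For members $i_0<\cdots<i_\kappa$ of one comb and $(t,a)\in\mathcal T$, put

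$$S_l=\sum_{i_{l-1}\le j<i_l}\phi_j(t,a),\qquad l=1,\ldots,\kappa .$$

Given the $g_j$ of the censored subjects, these sums are independent and normal, with variances at least $N$. Therefore

$$P\big(\max_l|S_l|\le2w\big)\le(2w/\sqrt N)^\kappa\le(2n^{-\epsilon/2})^\kappa .$$

There are at most $nQ^{\kappa+1}n^{2s+3}$ choices. With probability $1-O(n^{-4})$, (A.10) holds and $\max_l|S_l|>2w$ for every choice.

Call a group *regular* if it spans at most $N\log^2n$ indices and $\hat\theta$ falls by at most $N\log^3n/n$ across it. The total fall of $\hat\theta$ is at most $2\log n$. So at most $3n/(N\log^2n)$ groups are irregular, and they contain $O(n/\log n)$ failures.

In a regular group, choose $(t,a)\in\mathcal T$ nearest to $(\hat\theta_i,\hat a)$, where $i$ is the first member of the group. Then

$$|S_l-(\hat W_{i_l}-\hat W_{i_{l-1}})|\le CN^2\log^5n/n\le w .$$

If $\kappa+1$ members of a comb had $\hat W_i\le w$, then $\max_l|S_l|\le2w$, which has been excluded. Each comb in a regular group thus contains at most $\kappa$ exceptions. There are at most $n/Q$ combs, which proves the lemma. ∎

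Let $\epsilon<\rho_1/6$. By Lemma 3 and (A.10), with conditional probability $1-O(n^{-4})$,

$$J(\hat r/\|\hat r\|_\infty)\ge(\rho_1/3-2\epsilon)\,n\log n .$$

Lemma 2 with $r=\hat r$, $\mu=0$ and $m=1$ proves Theorem 1. ∎

### Appendix C: Proof of Theorem 2

Here $s=0$. Write $\phi_i(t)$ for $\phi_i(t,a)$, and put $u_i=F_V(V_i)$ and $\lambda=\log^2n$.

**C.1. The isotonic fit.** Define $\gamma(t)=E\max(g_1,t)>0$ and $q(t)=1-t/\gamma(t)$. If $\varphi$ is the standard normal density, then $q'=-\varphi/\gamma^2$. Thus $q$ is a smooth decreasing bijection from $\mathbb R$ onto $(0,\infty)$. For a subject with $F_V(V)=u$, the mean of $\phi(t)$ is $\gamma(t)\{\pi(u)-q(t)\}$.

With probability $1-O(n^{-4})$, for all intervals $B\subset[0,1]$ and all $t$ in a fixed bounded set,

$$\Big|\sum_{u_j\in B}\phi_j(t)-n\gamma(t)\int_B\{\pi(u)-q(t)\}\,du\Big|\le\lambda\big(\sqrt{n|B|}+1\big).\tag{C.1}$$

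To see this, apply Bernstein's inequality with $t$ and the endpoints of $B$ on grids of mesh $1/n$. Rounding costs $O(\log^{3/2}n)$, because each grid cell contains $O(\log n)$ of the $u_j$ and $\|g\|_\infty=O(\sqrt{\log n})$ with the required probability.

**Lemma 4.** *Let $I$ be a compact interval in $A_k$. With probability $1-O(n^{-4})$, the following hold for all $i$ with $u_i\in I$.*

*(a) If $k=1$, then $\hat W_i\ge cn$.*

*(b) If $k=2$ or $3$, then $|\hat\theta_i-q^{-1}\{\pi(u_i)\}|\le C\lambda n^{-1/k}$ and $\hat W_i\lesssim n^{1/k}$.*

*Proof.* Write $u=u_i$.

(a) Let $(\alpha,\alpha')$ be the component of $A_1$ containing $I$. Then $G=\underline G$ at its endpoints, and $\underline G$ is linear on it. The slope $x$ is positive, since otherwise the nondecreasing function $G$ would equal $\underline G$ there. Take $t=q^{-1}(x)$. All partial sums of $\hat r$ are nonnegative, and $\hat\theta$ is monotone. Hence

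$$\hat W_i\ge\sum_{u_j\in[\alpha,u)}\phi_j(t)\quad\text{if }\hat\theta_i\ge t,\qquad\qquad\hat W_i\ge-\sum_{u_j\in[u,\alpha']}\phi_j(t)\quad\text{if }\hat\theta_i<t .$$

By (C.1), both right sides equal $n\gamma(t)\{G(u)-\underline G(u)\}+O(\lambda\sqrt n)$. This proves (a).

(b) At every $v\in A_k$, the tangent to $\underline G$ touches $G$ and has slope $\pi(v)$. Therefore

$$G(v')-G(v)\ge\pi(v)(v'-v)\quad\text{for all }v'\in[0,1].\tag{C.2}$$

Let $i^-,\ldots,i^+$ be the maximal block of indices containing $i$ on which $\hat\theta$ is constant. By (A.11), $\hat W_{i^-}=\hat W_{i^++1}=0$. Take $\omega$ to be a small constant if $k=2$, and $\omega=n^{-1/3}$ if $k=3$. In both cases,

$$|\pi(u\pm\omega)-\pi(u)|+(n\omega)^{-1/2}\le Cn^{-1/k}.$$

Define $t$ by $q(t)=\pi(u)-C_1\lambda n^{-1/k}$, and suppose that $\hat\theta_i\ge t$. With $B=[u-\omega,u_{i^+}]$, (C.1) and (C.2) give

$$0\ge\sum_{u_j\in B}\hat r_j\ge\sum_{u_j\in B}\phi_j(t)\ge n\gamma(t)|B|\{\pi(u-\omega)-q(t)\}-\lambda\big(\sqrt{n|B|}+1\big).$$

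Since $|B|\ge\omega$, the right side is positive when $C_1$ is a large constant. Hence $\hat\theta_i<t$.

Next define $t$ by $q(t)=\pi(u)+C_1\lambda n^{-1/k}$, and suppose that $\hat\theta_i\le t$. With $B=[u_{i^-},u+\omega]$, we similarly get

$$0\le\sum_{u_j\in B}\hat r_j\le n\gamma(t)|B|\{\pi(u+\omega)-q(t)\}+\lambda\big(\sqrt{n|B|}+1\big)<0 .$$

Hence $\hat\theta_i>t$. This proves the bound on $\hat\theta_i$.

Now take $t=\hat\theta_i$. We have

$$\hat W_i=\sum_{u_j\in[u_{i^-},u)}\phi_j(t)=-\sum_{u_j\in[u,u_{i^+}]}\phi_j(t).$$

Use the first expression if $q(t)\ge\pi(u)$, and the second otherwise. By (C.2) at $v=u$, the corresponding integral term in (C.1) contributes a nonpositive amount. Thus

$$\hat W_i\le\lambda\big[\{n(u_{i^+}-u_{i^-})\}^{1/2}+1\big].$$

This is enough for $k=2$. For $k=3$, apply the bound on $\hat\theta$ to a slightly larger interval. There $q^{-1}\circ\pi$ has derivative bounded away from zero, and consecutive $u_j$ differ by $O(\log n/n)$. So $u_{i^+}-u_{i^-}\le C\lambda n^{-1/3}$, and $\hat W_i\lesssim n^{1/3}$. ∎

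The probabilities in Lemma 4 are joint in the data and $g$. By Markov's inequality, the conditional probability given the data that its conclusions fail is $o(n^{-3})$, outside a set of data whose probability tends to zero. We discard that set.

**C.2. Lower bound.** Fix $0\le b<1$ and a small $\epsilon>0$, and let $m=\lceil n^b\rceil$. Choose finitely many disjoint compact intervals $I$, each contained in some $A_k$, whose masses $\int_I\pi$ total at least $\rho_1-\epsilon$. With probability tending to one, each $I$ contains $n\int_I\pi+o(n)$ failures. Put

$$w_2=(nm)^{1/2}n^{-\epsilon},\qquad w_3=mn^{-\epsilon}.$$

For each chosen $I\subset A_k$ with $k=2,3$, take compact intervals $I^-$ and $I^+$ of positive length to its left and right, in the same component of $A_k$. Define $\Delta_I$ by spreading mass $w_k$ evenly over the failures in $I^-$ and mass $-w_k$ evenly over the failures in $I^+$. Then $\Delta_I\in\mathcal K$, and $W_i(\Delta_I)=w_k$ whenever $u_i\in I$. Moreover, $\|\Delta_I\|_\infty\le C$ and $\|\Delta_I\|^2\le Cmn^{-2\epsilon}$.

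Since $\hat\eta=\hat\theta$ at failures, Lemma 4(b) bounds $\Delta_I^T\hat\eta$ by $C\lambda w_2n^{-1/2}$ if $k=2$, and by $Cw_3$ if $k=3$. Let $\Delta=\sum_I\Delta_I$ and $r=\hat r+\Delta$. Then

$$\|g+r\|^2-\|g+\hat r\|^2=\|\Delta\|^2+2\Delta^T\hat\eta\lesssim mn^{-\epsilon}.$$

Also $\|r\|_\infty\le3\log n$ and $W_i(r)\ge\max\{\hat W_i,W_i(\Delta)\}$. By Lemmas 3 and 4(a), all but $o(n)$ failures in the chosen intervals have $W_i(r)$ at least

$$cn\ \text{ on }A_1,\qquad w_2\ \text{ on }A_2,\qquad\max(w_3,n^{1/3-\epsilon})\ \text{ on }A_3 .$$

Thus $J(r/\|r\|_\infty)\ge\{\Lambda(b)-C\epsilon\}n\log n$, with $C$ independent of $\epsilon$. Lemma 2 applies with $\mu=o(m)$. Letting $\epsilon\downarrow0$ gives

$$M_{d^*-m}\ge\{\Lambda(b)-o_p(1)\}\,n\log n.\tag{C.3}$$

**C.3. Upper bound.** We use a nearly optimal predictor from a model slightly beyond $d^*$ to bound every dual vector before $d^*$. Put $R=(n-D+m)^{1/2}\log n$.

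**Lemma 5.** *Fix data in $\mathcal E$ and $\mu\ge1$. Let $\zeta$ be a nonincreasing vector with $\|\zeta\|\le R$ and $-\zeta\notin\mathcal C$. Suppose that, with probability at least $1-n^{-3}$ over $g$, there is $\eta'\in\zeta+\mathcal C$ with*

$$\|\eta'\|\le R,\qquad\|\eta'-g\|^2-\|\hat r\|^2\le\mu .$$

*Then, with probability tending to one, every $r\in\mathcal K_{d^*-m}$ with $\|r\|_1\le2n$ satisfies $r^T\zeta\lesssim m+\mu$.*

*Proof.* Let $\mathcal C'=\{\eta:\eta-\|\eta\|\zeta/R\in\mathcal C\}$. Since $\zeta\in\mathcal C$, this is a closed convex subcone of $\mathcal C$. It contains $\zeta$ and $\eta'$, and it contains no line because $-\zeta\notin\mathcal C$.

Put $d'=\tau(\mathcal C'^*)$. Then $d'\ge d^*$, and (A.3) gives

$$E(d'-d^*)=E\{\mathrm{dist}^2(g,\mathcal C')-\mathrm{dist}^2(g,\mathcal C)\}\le\mu+o(1).$$

So $d'-d^*\le\mu\log n$ with probability tending to one.

By the definition of $d'$, the convex cone $\mathcal C'+L_{d'}$ has dual cone $\{0\}$, and hence equals $\mathbb R^n$. Write $-\zeta=\eta''+v$ with $\eta''\in\mathcal C'$ and $v\in L_{d'}$. Then $\zeta+\eta''$ is a nonzero element of $\mathcal C'\cap L_{d'}$. For each integer $e$ with $\mathcal C'\cap L_e\ne\{0\}$, choose a unit vector $\eta^{(e)}$ in this set as a measurable function of $L_e$.

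We claim that, with probability tending to one, the following hold simultaneously for all $0\le d<e\le n$, where $j=e-d$ and the first bound applies whenever $\eta^{(e)}$ is defined:

$$\|\Pi_{L_d^\perp}\eta^{(e)}\|^2\le Cj\log n/e,\tag{C.4}$$

$$\mathrm{sd}(\mathcal K_d)\le2(d^*-d)_++\log^2n,\tag{C.5}$$

$$\|\Pi_{L_e}r\|^2\le C\|r\|^2\,\frac{j+\mathrm{sd}(\mathcal K_d)+\log n}{n-d}\quad\text{for all }r\in\mathcal K_d.\tag{C.6}$$

By a union bound, it suffices to prove each with failure probability $O(n^{-3})$.

For (C.4), given $L_e$, the space $L_e\cap L_d^\perp$ is a uniformly distributed $j$-dimensional subspace of $L_e$. The squared projection therefore has a beta distribution with mean $j/e$, and its standard tail bound gives the claim.

For (C.5), condition on $L_d$. If $\mathrm{sd}(\mathcal K_d)>\log^2n$, apply (A.4) to $\mathcal K_d$ and the later columns, with $t=\mathrm{sd}(\mathcal K_d)/2$.

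The bound (C.6) is trivial unless $j+\log n\le c(n-d)$. In that case condition on $L_d$, and let $\Gamma$ be the $(n-d)\times j$ standard normal matrix of coordinates in $L_d^\perp$ of the next $j$ columns. Its smallest singular value is at least $\frac12\sqrt{n-d}$ with probability $1-n^{-3}$ (Davidson and Szarek (2001)). The Chevet–Gordon inequality (Gordon (1985)) gives

$$E\sup\{\|\Gamma^Tr\|:r\in\mathcal K_d,\ \|r\|\le1\}\le\sqrt j+\sqrt{\mathrm{sd}(\mathcal K_d)} .$$

By Gaussian concentration, the supremum exceeds this bound by at most $\sqrt{6\log n}$ with probability $1-n^{-3}$. Dividing by the smallest singular value proves (C.6).

Now take $d=d^*-m$, $e=d'$ and $\eta=\eta^{(d')}$, so that $j\lesssim m+\mu$. By (A.6), $d\ge cn$. Also $n-d\ge c(n-D+m)$: this follows from (A.6) if $\rho_1<1$, and from $d^*\le n=D$ if $\rho_1=1$.

Let $r\in\mathcal K_d$ with $\|r\|_1\le2n$. By (A.7), $\|r\|\le C\sqrt n$. Since $\eta-\zeta/R\in\mathcal C$ and $\eta\in L_{d'}$,

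$$r^T\zeta\le R\,r^T\eta\le R\,\|\Pi_{L_{d'}}r\|\,\|\Pi_{L_d^\perp}\eta\|\lesssim R\|r\|\,\frac{m+\mu}{\sqrt{n(n-d)}}\lesssim m+\mu .\qquad∎$$

Fix one of the chosen intervals $I\subset A_k$, with $k=2$ or $3$. Define $\zeta$ by $\zeta_n=0$ and $\zeta_{i-1}-\zeta_i=\sigma$ if $u_i\in I$, with zero differences elsewhere. The slope $\sigma>0$ is specified below. With probability tending to one, $I$ contains at least two failures, so $-\zeta\notin\mathcal C$.

We shall construct $\theta'$ such that $\theta'-\zeta$ is nonincreasing, and put $\eta'_i=g_i+\phi_i(\theta'_i)$. Then $\eta'\in\zeta+\mathcal C$ and $\|\eta'\|\le\|\hat\eta\|+\|\theta'-\hat\theta\|$. By (A.5) and Gaussian concentration, $\|\hat\eta\|\le R/2$ with probability $1-n^{-4}$. The derivative of $\phi_i^2$ is $2\phi_i$, which is 2-Lipschitz, and $\hat r^T\hat\theta=0$. Hence

$$\|\eta'-g\|^2-\|\hat r\|^2\le\|\theta'-\hat\theta\|^2+2\sum_{i\ge2}(\theta'_{i-1}-\theta'_i)\hat W_i.\tag{C.7}$$

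By (A.11), an index contributes to the last sum only if the increment of $\theta'$ there differs from that of $\hat\theta$.

*Case $k=2$.* Take $\sigma=m^{1/2}n^{-3/2}$ and $\theta'=\hat\theta+\zeta$. Then $\|\zeta\|^2\le m$, so $\|\zeta\|$ and $\|\eta'\|$ are at most $R$. By Lemma 4(b), the right side of (C.7) is $\lesssim m+\sigma n^{3/2}\lesssim m$. Lemma 5 applies with $\mu\lesssim m$.

*Case $k=3$.* Take a compact interval $I'\subset A_3$ containing $I$ in its interior. Among the indices with $u_i\in I'$, place a knot every $N=\lceil n^{2/3}\lambda^2\rceil$ indices. Let $\theta'$ interpolate $\hat\theta$ linearly between consecutive knots, and let it equal $\hat\theta$ elsewhere.

With probability tending to one, $\max_i|u_i-i/n|\le n^{-1/2}\log n$. So Lemma 4(b) shows that $\hat\theta$ falls by between $cN/n$ and $CN/n$ from one knot to the next. We may therefore take $\sigma=c/n$, and $\|\theta'-\hat\theta\|^2\le CN^2/n\lesssim n^{1/3}$. The total fall over $I'$ is bounded and $\hat W_i\lesssim n^{1/3}$ there, so the right side of (C.7) is $\lesssim n^{1/3}$. Since $A_3$ is nonempty, $\rho_1<1$ and $R\ge c\sqrt n\log n$. Thus the norm conditions hold, and Lemma 5 applies with $\mu\lesssim n^{1/3}$.

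Let $r$ be the vector in Lemma 1(b) for $d=d^*-m$. By (A.1), $r^T\zeta=\sigma\sum_{u_i\in I}W_i(r)$. Lemma 5 now yields

$$\frac1n\sum_{u_i\in I}W_i(r)\lesssim\begin{cases}(nm)^{1/2},&I\subset A_2,\\ m+n^{1/3},&I\subset A_3.\end{cases}$$

Apply Jensen's inequality to the failures in each such interval, and use $W_i(r)\le2n$ for all other failures. This gives $J(r)\le\{\Lambda(b)+C\epsilon\}n\log n$ with probability tending to one. Together with Lemma 1(b) and (C.3),

$$M_{d^*-\lceil n^b\rceil}/(n\log n)\xrightarrow{P}\Lambda(b),\qquad0\le b<1 .$$

Finally, $M_d$ is monotone, $M_0\le D\log n$, and $\Lambda$ is continuous with $\Lambda(1)=\rho_1$. Applying the last display on a finite grid of values of $b$, and then refining the grid, gives uniformity in $d$. ∎

### Appendix D: Proofs of Theorem 3 and Corollary 1

*Proof of Theorem 3.* Fix data in $\mathcal E$; here $D=n$.

We first construct a convenient element of $\mathcal K_s$. Let $r^0_i=1-2i/(n+1)$, so that $W_i(r^0)=(i-1)(n+1-i)/(n+1)$ and $\|\mathbf Z^Tr^0\|\le Cn$. The left side of (A.8) is the support function of the convex set

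$$\Big\{\sum_lt_l(z_{i_l}-z_{j_l}):0\le t_l\le1\Big\}.$$

This set therefore contains a centered ball of radius $cn$, and hence contains $-c'\mathbf Z^Tr^0$ for a small constant $c'>0$. Use the corresponding $t_l$ to define

$$\Delta^0=c'r^0+\sum_lt_l(\mathbf e_{i_l}-\mathbf e_{j_l}),$$

where the $\mathbf e_i$ are coordinate vectors. Then $\Delta^0\in\mathcal K_s$, $\|\Delta^0\|_\infty\le C$, and $W_i(\Delta^0)\ge c'W_i(r^0)$.

By (A.9), each unit vector of $\mathcal C+L_s$ is the sum of an element of $\mathcal C$ and an element of $L_s$, both of norm at most $C$. Consequently,

$$\|\Pi_{\mathcal C+L_s}g\|\le C(\|\Pi_{\mathcal C}g\|+\|\Pi_{L_s}g\|),$$

and (A.5) gives $\mathrm{sd}(\mathcal C+L_s)\le C\log n$. By (A.3), the nonnegative variable $n-d^*$ has conditional mean at most $C\log n$. This proves the first assertion. Gaussian concentration also gives $\|g+\hat r\|\le\log n$ with probability $1-O(n^{-4})$.

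For the lower bound, let $0\le b<1$, $m=\lceil n^b\rceil$, and

$$r=\hat r+\Delta,\qquad\Delta=(m/n)^{1/2}n^{-\epsilon}\Delta^0 .$$

Then $\|\Delta\|\le Cm^{1/2}n^{-\epsilon}$, and

$$\|g+r\|^2-\|g+\hat r\|^2\le\|\Delta\|^2+2\|\Delta\|\log n=o(m).$$

Since $\sum_{i=2}^n\log W_i(r^0)=n\log n-O(n)$, (A.10) gives

$$J(r/\|r\|_\infty)\ge\{(1+b)/2-2\epsilon\}\,n\log n .$$

By Lemma 2, $M_{d^*-m}\ge\{(1+b)/2-o_p(1)\}n\log n$.

For the upper bound, let $\zeta_i=n-i$ and $n/2\le d<n$. Let $P_d$ project onto the orthogonal complement of the first $d-s$ noise columns. As in (C.4), with probability tending to one, $\|P_d\zeta\|^2\lesssim n^2(n-d)$ for all such $d$. For the vector $r$ in Lemma 1(b), (A.1) and (A.7) give

$$\frac1n\sum_iW_i(r)=\frac{r^T\zeta}{n}\le\frac{\|r\|\,\|P_d\zeta\|}{n}\lesssim\{n(n-d)\}^{1/2}.$$

Jensen's inequality yields $n^{-1}M_d\le\frac12\log\{n(n-d)\}+O(\log\log n)$. For $d<n/2$, the same bound follows from $M_d\le n\log n$.

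Finally, $\log(n-d)=\log(d^*-d)+O_p(\log\log n)$ uniformly in $d<d^*$. The grid argument of Appendix C completes the proof. ∎

*Proof of Corollary 1.* Fix $\epsilon>0$. By Theorem 2, $M_d=\{\rho_1+o_p(1)\}n\log n$ uniformly over $d\le d^*-\epsilon n$. In case (a) this holds uniformly over all $d<d^*$. Both criteria are then larger at every $d\ge\epsilon n$ than at $d=0$, with probability tending to one, which proves (a).

In general, for $d\le d^*-\epsilon n$,

$$\mathrm{GCV}_d\ge\{\rho_1-o_p(1)\}\log n,\qquad\mathrm{BIC}_d\ge\{2\rho_1-o_p(1)\}n\log n .$$

It suffices to show that model $d^*-1$ has a smaller leading constant.

For (b), take $\theta\equiv1$ in the isotonic problem. This gives

$$\mathrm{sd}(\mathcal K)=E\,\mathrm{dist}^2(g,\mathcal C)\le2D+(n-D)E(g_1-1)_+^2\le2D+0.076(n-D).$$

By (A.6), $d^*/n\le0.27$ with probability tending to one. Since $\Lambda(0)\le\rho_1/2$ and $2(0.73)^2>1$, part (b) follows.

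For (c), Theorem 2 and (A.6) give

$$\frac{\mathrm{BIC}_{d^*-1}}{n\log n}\le\frac{2\rho_1}{3}+\frac{1+\rho_1}{2}+o_p(1).$$

The constant on the right is less than $2\rho_1$ when $\rho_1>3/5$. ∎
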